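\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Linear and near-optimal time bounds for consensus with positive diagonals on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number of stochastic matrices with positive diagonals, consistent with a connected undirected graph on $n\geq 2$ nodes, whose product is the averaging matrix. Hendrickx, Shi and Johansson bounded this number by $n(n-1)/2$. We prove that it is at most $2n-3$, with equality exactly for the star. On a tree of diameter $D$ and maximum degree $\Delta$, it lies between $\max\{D,\Delta\}$ and $D+6\Delta+5$. On every connected undirected graph, a combinatorial parameter determines it within a factor $O(\log n)$.
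\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a linear consensus algorithm, every agent of a network stores one number and repeatedly replaces it by a weighted mean of the numbers in its neighborhood \cite{JNT86,jad03}. Agreement is normally reached only in the limit. When the graph is known in advance, however, time-varying weights can be designed so that all agents hold the exact average of the initial values after finitely many steps. The cost of such an algorithm is its number of steps.

If no restriction is placed on the weights, one can gather the values at a central node and send their average back. This takes $D$ steps on a tree of diameter $D$, and at most $2R$ steps on a connected graph of radius $R$ \cite{LG}, while $D$ steps do not suffice on every graph \cite{HJOV}. Such schemes let agents overwrite their values. Most of the consensus literature assumes instead that the weights are nonnegative and that each agent keeps a positive weight on itself. An old value can then never be discarded; it has to be cancelled exactly.

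Hendrickx, Shi and Johansson \cite[Theorem 1]{HSJ} proved that $n(n-1)/2$ steps suffice under this assumption, on every graph with $n$ nodes that has a bidirectional spanning tree. As they point out, finite-time averaging in this setting also follows from an algorithm of Ko and Gao \cite{KoGao}, whose bound is quadratic as well. To our knowledge, no better bound valid for all connected undirected graphs has been published. Faster algorithms are known on particular graphs: $n/2$ steps suffice on a ring of even length \cite{FMGP}, and $\log_2 n$ rounds of pairwise averaging suffice on a hypercube, see \cite{SLJJ}. Methods that recover the average from stored past values, such as \cite{SH}, use more memory than is allowed here.

In this paper, we replace the quadratic bound by $2n-3$, which is the exact worst case for every $n\geq2$. We then show that much less is needed on many graphs. A spanning tree of height $h$ with at most $k$ children per node allows averaging in $2h+6k+4$ steps, whatever the number of nodes. A lower bound shows that, for a suitable rooted spanning tree, this is optimal within a constant factor on every tree, and within a factor $O(\log n)$ on every connected undirected graph.

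Two earlier ideas enter our algorithms. The first is the device, from the proof in \cite{HSJ}, of sending a correction through a tree by letting each layer overshoot the desired value and then return to it. The second is the gathering pass of \cite{LG}. The new ingredients are the simultaneous propagation of many corrections, and a local operation that prepares the corrections of all levels of a tree in parallel. Our choice of a spanning tree adapts a method of Elkin and Kortsarz \cite{EK}.

Let us state the problem precisely. Throughout, $\G=(V,E)$ is a connected undirected graph with $V=\{1,\dots,n\}$ and $n\geq 2$. We write $\1$ for the all-ones vector and $v'$ for the transpose of $v$. A nonnegative matrix $A$ is \emph{stochastic} if $A\1=\1$.

\begin{defn}
A nonnegative $n\times n$ matrix $B$ is \emph{admissible} if $B_{ii}>0$ for all $i$, and $B_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent in $\G$.
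\end{defn}

\begin{defn}
The \emph{consensus time} $\tau(\G)$ is the least $T$ for which there are admissible stochastic matrices $A_1,\dots,A_T$ with $A_T\cdots A_1=\frac1n\1\1'$.
\end{defn}

This is the model of \cite{HSJ}. In particular, the matrices may depend on the whole graph, they need not be doubly stochastic, and no uniform lower bound is imposed on their diagonal entries.

Section \ref{sec:worst} determines the largest consensus time among graphs with $n$ nodes. Section \ref{sec:trees} gives the bound in terms of height and degree, together with the lower bound, and applies them to trees. Section \ref{sec:general} treats arbitrary connected undirected graphs, and Section \ref{sec:ccl} lists some remaining questions.

\section{Worst-case graphs}\label{sec:worst}

We show that a linear number of steps always suffices, and that the slowest graph is the \emph{star}, the tree in which one node is adjacent to all others.

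\begin{thm}\label{thm:worst}
Every connected undirected graph $\G$ with $n\geq2$ nodes satisfies $\tau(\G)\leq 2n-3$. Equality holds if and only if $\G$ is a star.
\end{thm}

Applied to a spanning tree, the upper bound also covers every directed graph with a bidirectional spanning tree, as in \cite{HSJ}.

The proof uses two lemmas. The first is an instance of the standard diagonal rescaling of nonnegative matrices, known for Markov chains as Doob's transform. It allows us to ignore both the row sums and the consensus value.

\begin{lem}\label{lem:scale}
If $B_1,\dots,B_T$ are admissible and $B_T\cdots B_1$ has rank one, then $\tau(\G)\leq T$.
\end{lem}
\begin{proof}
The product is nonnegative and has a positive diagonal, so it equals $ab'$ for two positive vectors $a,b$. Let $d_0$ have entries $1/(nb_i)$, and set $d_t=B_td_{t-1}$. These vectors are positive, and $d_T=a$. The matrices
$$A_t=\diag(d_t)^{-1}B_t\diag(d_{t-1})$$
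are admissible and stochastic, and their product is $\diag(a)^{-1}ab'\diag(d_0)=\frac1n\1\1'$.
\end{proof}

From now on, a \emph{step} is a multiplication of the state $x$ by an admissible matrix. We describe it by simultaneous assignments, and nodes without an assignment keep their values. The step \emph{involves} the nodes that appear on either side of its assignments. We regard each value $x_v$ as a linear form in the initial state, and all coefficients are constants. By Lemma \ref{lem:scale}, it is enough to make all nodes hold the same form.

Let $\F$ be a forest of rooted trees, with node set $V$ and edges in $E$. A \emph{wave configuration} on $\F$ gives each node $v$ a linear form $y_v$, its \emph{target}, and marks some nodes that have children as \emph{excited}, in such a way that:
\begin{itemize}
\item[(a)] no child of an excited node is excited;
\item[(b)] if $v$ is not excited, then $x_v=y_v$ and all children of $v$ have target $y_v$;
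\item[(c)] if $v$ is excited, then its children have a common target $z_v$, and $x_v=y_v-c_vz_v$ for a constant $c_v>0$.
\end{itemize}
An excited node has overshot its target. The next lemma moves all the overshoots down by one level at once.

\begin{lem}\label{lem:wave}
One step, called a \emph{wave step}, turns a wave configuration on $\F$ into another one, as follows. The children of the excited nodes take the targets of their parents, and the other targets are unchanged. The new excited nodes are those among these children that have children themselves. The step involves only the excited nodes and their children.
\end{lem}
\begin{proof}
Let $v$ be excited. By (a) and (b), its children hold $z_v$ and its grandchildren have target $z_v$. Pick a child $v^*$, and assign, for all children $w$ of $v$,
\begin{align*}
x_v&\gets x_v+c_vx_{v^*},\\
x_w&\gets x_v+c_vx_w &&\text{if $w$ has no child},\\
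x_w&\gets x_v+\tfrac12c_vx_w &&\text{otherwise}.
\end{align*}
By (a), different excited nodes give assignments on disjoint sets of nodes, so this is a step. Afterwards $v$ and its childless children hold $y_v$, and satisfy (b). Its other children hold $y_v-\frac12c_vz_v$, and satisfy (c). For any remaining node, the value, the target and the targets of the children are unchanged. Finally, if a new excited node had a new excited child, then this node and its parent were both excited before the step, contrary to (a).
\end{proof}

A wave step preserves the target of each root and leaves no root excited. Moreover, it increases the least depth of an excited node. This gives the following fact.
\begin{itemize}
\item[($*$)] If $\F$ is a single tree of height $h$ whose root is not excited, then after $h-1$ wave steps no node is excited, and every node holds the target of the root.
\end{itemize}

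\begin{proof}[Proof of Theorem \ref{thm:worst}]
Let $\HH$ be a rooted spanning tree of height $h$. Call a node \emph{internal} if it has a child in $\HH$, and let $m$ be the number of internal nodes. We start from the forest $\F$ without edges, with $y=x$, and add the edges of $\HH$ one at a time. The edge from a parent $p$ to a child $w$ is added after all edges below $w$. Between two additions, we maintain a wave configuration in which no root is excited.

When the turn of the edge $pw$ comes, $p$ and $w$ are unexcited roots of $\F$, so a wave step does not involve them. We perform a wave step and, at the same time, assign
$$
x_p\gets\begin{cases}x_w+x_p&\text{if $p$ has no child in $\F$},\\ x_w+\frac12x_p&\text{otherwise},\end{cases}
$$
and symmetrically for $w$. Both nodes receive the target $y_p+y_w$, and each is declared excited, with constant $\frac12$, if it has a child in $\F$. Their children are unexcited and still have the old targets, so this is a wave configuration.

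If $p$ has no child in $\F$, we now attach $w$ to $p$. Otherwise we first perform one more wave step. In both cases $p$ is unexcited and has the same target as $w$ when the edge is added, so (a)--(c) are preserved and no root is excited.

The first edge from each internal node to a child costs one step, and every other edge costs two. By ($*$) and Lemma \ref{lem:scale},
\begin{equation}\label{eq:count}
\tau(\G)\leq 2(n-1)-m+h-1 .
\end{equation}
A longest path from the root contains $h$ internal nodes, so $m\geq h$ and $\tau(\G)\leq 2n-3$.

Suppose now that $\G$ is not a star. If $n=3$, it is a triangle and $\tau(\G)=1$. If $n\geq4$, it has a spanning tree $\HH$ of diameter $D\geq3$: given a spanning star, use an additional edge to attach one leaf to another. When $D\geq4$, we root $\HH$ at a central node. Then $m\geq D-1>\lceil D/2\rceil=h$, and \eqref{eq:count} gives $\tau(\G)\leq2n-4$. When $D=3$, we root $\HH$ at one of its two nodes of degree larger than one, and add the edge between these two nodes last. This edge costs two steps, after which neither of its ends is excited, and no other node has a child. The final $h-1$ steps are thus unnecessary, and $2n-4$ steps suffice.

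It remains to bound $\tau$ from below on a star with center $p$. Let $B$ be admissible. If $Bz=0$, then $z_w=-(B_{wp}/B_{ww})z_p$ for all $w\neq p$. So if $B$ is singular, its kernel is spanned by one vector $z$ with $z_p=1$ and $z_w\leq0$ for $w\neq p$. The same holds for $B'$.

Let $P_t=A_t\cdots A_1$ be a product of admissible matrices, with $P_0=I$. Its rank drops by at most one at each step. Suppose that it drops at both steps $t$ and $t+1$, and let $u$ and $z$ be the kernel vectors of $A_t'$ and $A_{t+1}$, normalized as above. The second drop means that $z$ lies in the range of $P_t$, hence in that of $A_t$, so $u'z=0$. But
$$u'z=1+\sum_{w\neq p}u_wz_w\geq1 .$$
Two drops are therefore never consecutive, and the $n-1$ drops needed to reach rank one take at least $2n-3$ steps.
\end{proof}

\section{Trees}\label{sec:trees}

Theorem \ref{thm:worst} shows that a node with $k$ children needs about $2k$ steps to agree with them. On a tree of height $h$, treating the levels one after the other thus costs a number of steps of order $hk$. We now show that the two parameters need only be added.

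\begin{thm}\label{thm:hk}
If $\G$ has a rooted spanning tree of height $h$ in which every node has at most $k$ children, then
$$\tau(\G)\leq 2h+6k+4 .$$
In particular, $\tau(\G)\leq 2R+6\Delta+4$ if $\G$ has radius $R$ and maximum degree $\Delta$.
\end{thm}

The proof relies on the following operation on a star. It hands the sum of all values to every node, except that selected nodes receive less of their own value.

\begin{lem}\label{lem:star}
Consider a star with center $p$ and a set $C$ of $j\geq1$ other nodes, and let $C_0\subseteq C$. There are constants $\rho_w$, with $\rho_w=0$ for $w\in C_0$ and $0<\rho_w<1$ for $w\in C\setminus C_0$, such that the map
\begin{equation}\label{eq:star}
x_p\gets\sigma,\qquad x_w\gets\sigma-\rho_wx_w\quad(w\in C),
\end{equation}
where $\sigma=x_p+\sum_{w\in C}x_w$, is a product of $2j+1$ steps on this star.
\end{lem}
\begin{proof}
Let $\xi_v$ be the initial values, regarded as independent variables, and let $\sigma$ be their sum. We write $\equiv$ for equality up to a constant multiple of $\sigma$. We treat the nodes of $C$ in turn, keeping the sum of all current values $\equiv0$.

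When $w$ is treated, let $a=\xi_w$ be its value, $b$ the value of $p$, and $o$ the sum of the values on $C\setminus\{w\}$. Thus $o\equiv-a-b$. If $w\notin C_0$, we perform the two steps
\begin{align*}
(x_p,x_w)&\gets(2x_p+3o,\ 2x_p+5x_w),\\
(x_p,x_w)&\gets(x_p+x_w,\ 2x_p+x_w).
\end{align*}
The pair $(x_p,x_w)$ is $\equiv(-3a-b,\,5a+2b)$ after the first, and $\equiv(2a+b,\,-a)$ after the second. If $w\in C_0$, we perform instead
\begin{align*}
(x_p,x_w)&\gets(x_p+x_w+2o,\ x_p+x_w),\\
(x_p,x_w)&\gets(x_p+2x_w,\ x_p+x_w).
\end{align*}
The pair is then $\equiv(-a-b,\,a+b)$, and next $\equiv(a+b,\,0)$. In both cases $x_p+x_w\equiv a+b$ at the end, so the sum of all values is again $\equiv0$. When all of $C$ has been treated, a last step $x_p\gets x_p+\sum_{w\in C}x_w$ makes $x_p\equiv0$.

Each node $v$ now holds $\alpha_v\sigma-\beta_v\xi_v$ for some constant $\alpha_v$, where $\beta_v=1$ on $C\setminus C_0$ and $\beta_v=0$ elsewhere. The coefficient $\alpha_v-\beta_v$ of $\xi_v$ is a diagonal entry of a product of admissible matrices, so $\alpha_v>\beta_v$. Dividing row $v$ of the last matrix by $\alpha_v$ gives \eqref{eq:star}, with $\rho_w=\beta_w/\alpha_w$.
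\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hk}]
Let $r$ be the root, and $C(v)$ the set of children of $v$. A \emph{leaf} is a node without children. We call a node \emph{even} or \emph{odd} according to its depth. The \emph{star of} an internal node $v$ is $\{v\}\cup C(v)$. The stars of the even nodes are pairwise disjoint, and so are those of the odd nodes.

Apply Lemma \ref{lem:star} to the star of each internal node $v$, with $C_0$ the set of children that are leaves, and call the resulting map $N_v$. This defines $\rho_w$ for all $w\neq r$. Set
$$\gamma_r=1,\qquad \gamma_w=\tfrac12\rho_w\gamma_v\quad\text{for } w\in C(v).$$
Then $\gamma_v$ is positive at internal nodes and zero at leaves.

The algorithm has five stages. The first four make the sum of the values the same along all paths from the root to a leaf, and the fifth spreads this sum. We first describe them one after the other, and then overlap them.

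\emph{Stage 1.} By Theorem \ref{thm:worst}, at most $2k-1$ steps make the star of each even internal node $q$ hold a common form $g_q$. Define forms $f_v$ from the leaves upwards. For an even leaf $q$, let $f_q$ be its initial value. Otherwise, let
\begin{align*}
f_p&=2g_q+\textstyle\sum_{u\in C(p)}f_u&&\text{for $p$ odd with parent $q$},\\
f_q&=\textstyle\sum_{p\in C(q)}f_p&&\text{for $q$ even and internal}.
\end{align*}

\emph{Stage 2.} For $d=h-1,\dots,0$, each internal node of depth $d$ performs one step on its star. An odd node $p$ assigns $x_p\gets x_p+\sum_{u\in C(p)}x_u$. An even node $q$ assigns
$$x_q\gets|C(q)|\,x_q+\sum_{p\in C(q)}x_p$$
and $x_p\gets x_p+3x_q$ for all $p\in C(q)$.

By induction from the leaves, just before the step of an even node $q$, that node holds $g_q$ and each of its children $p$ holds $g_q+\sum_{u\in C(p)}f_u=f_p-g_q$. Just after it, $q$ holds $f_q$ and $p$ holds $f_p+2g_q$. These values do not change during the rest of the stage. At its end, every even node $q$ thus holds $f_q$, and every odd node $p$, leaf or not, satisfies
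\begin{equation}\label{eq:odd}
x_p+\sum_{u\in C(p)}x_u=2f_p .
\end{equation}

\emph{Stage 3.} On the star of each odd internal node $p$, apply $N_p$ and multiply the values of the children by $\gamma_p/2$. Such positive factors can be absorbed in a matrix of the product, and cost no step. By \eqref{eq:odd}, every odd node $p$ now holds $2f_p$. The root holds $f_r$, and an even node $u$ with parent $p$ holds
\begin{equation}\label{eq:even}
\tfrac12\gamma_p(2f_p-\rho_uf_u)=\gamma_pf_p-\gamma_uf_u .
\end{equation}

\emph{Stage 4.} Let $q$ be an even internal node, and $e_q$ its current value. Multiply this value by $\frac12$ and the values of its children by $\gamma_q/4$, and apply $N_q$. The sum in \eqref{eq:star} is $\sigma=\frac12(e_q+\gamma_qf_q)$. Hence, for every $p\in C(q)$, the new values satisfy
\begin{equation}\label{eq:pair}
x_q+x_p=2\sigma-\tfrac12\rho_p\gamma_qf_p=e_q+\gamma_qf_q-\gamma_pf_p .
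\end{equation}

Consider now a path $r=v_0,v_1,\dots,v_\ell$ from the root to a leaf. Write $\phi_i=\gamma_{v_i}f_{v_i}$ for $i\geq1$, and $\phi_{-1}=2f_r$. By \eqref{eq:even} and \eqref{eq:pair},
$$x_{v_i}+x_{v_{i+1}}=\phi_{i-1}-\phi_{i+1}\quad\text{for even } i<\ell .$$
Moreover $\phi_\ell=0$, and if $\ell$ is even, then $x_{v_\ell}=\phi_{\ell-1}$ by \eqref{eq:even}. For either parity of $\ell$, the values along the path therefore sum to $2f_r$.

\emph{Stage 5.} Let $s_v$ be the sum of the values, at the end of Stage 4, along a downward path from $v$ to a leaf, both included. It does not depend on the leaf, since it equals $2f_r$ minus the sum over the proper ancestors of $v$. So all children $w$ of $v$ have the same $s_w$, and $x_v=s_v-s_w$.

Start from the forest without edges, with $y=x$. For $d=h-1,\dots,0$, attach to each internal node $v$ of depth $d$ its children, declare $v$ excited with target $s_v$ and $c_v=1$, and perform one wave step on the whole forest. Conditions (a)--(c) hold at each attachment. Indeed, $v$ has not yet been involved in this stage, and each child $w$ is an unexcited root with target $s_w$, either because it is a leaf or as a result of the previous round. By ($*$), $h-1$ further wave steps make all nodes hold $s_r$. This stage has $2h-1$ steps, and its $j$-th step involves only nodes of depth at least $h-j$.

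\emph{Schedule.} Operations that involve disjoint sets of nodes commute, and can share a step. We may thus reschedule them, provided that any two operations with a common node keep their order and do not overlap in time. Let $L=2k+1$ and $t_d=2k-1+h-d$. For a star whose center has depth $d$, we reserve the following steps:
\begin{center}
\begin{tabular}{ll}
Stage 1: & $1,\dots,2k-1$;\\
Stage 2: & $t_d$;\\
Stage 3: & $t_d+2,\dots,t_d+L+1$;\\
Stage 4: & $t_d+L+3,\dots,t_d+2L+2$.
\end{tabular}
\end{center}
Two distinct stars meet only if their centers are parent and child. Since $t_d\geq2k$ and $t_{d\pm1}=t_d\mp1$, the order within Stages 1--4 is respected.

We run the $j$-th step of Stage 5 at time $6k+5+j$. For $j\leq h$ this is $t_d+2L+4$, with $d=h-j$. A node of depth at least $d$ belongs only to stars centered at depth at least $d-1$, and these have completed Stages 1--4 by time $t_d+2L+3$. For $j>h$, all stars have completed them. The schedule is thus valid, and it ends at time $6k+5+2h-1$. Lemma \ref{lem:scale} gives the first claim. The second follows by taking a breadth-first tree from a central node.
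\end{proof}

We next give a lower bound, valid on every graph. It expresses that each node can help cancel only one linear form per step. For $S\subseteq V$, let $\G-S$ be the graph obtained by deleting $S$. Nodes in different components are at infinite distance.

\begin{prop}\label{prop:lower}
Let $T=\tau(\G)$ and $S\subseteq V$. If the nodes of $Y\subseteq V\setminus S$ are pairwise at distance larger than $T$ in $\G-S$, then
$$|Y|\leq 1+(T-1)|S| .$$
\end{prop}
\begin{proof}
Let $P=A_T\cdots A_1$ be a rank-one product of admissible matrices. Let $Z$ be the diagonal matrix with entries $0$ on $S$ and $1$ elsewhere, and put $K_t=ZA_tZA_{t-1}\cdots ZA_1Z$. We have $[K_T]_{ii}>0$ for $i\notin S$. On the other hand, $[K_T]_{ij}=0$ for distinct $i,j\in Y$, because a nonzero entry requires a walk of length at most $T$ in $\G-S$. Hence $\rank K_T\geq|Y|$.

Inserting $I=Z+(I-Z)$ between consecutive factors of $P$, from right to left, gives
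$$ZPZ-K_T=\sum_{t=1}^{T-1}ZA_T\cdots A_{t+1}(I-Z)A_tK_{t-1},$$
with $K_0=Z$. Each term of the sum has rank at most $|S|$, and $ZPZ$ has rank at most one. So $\rank K_T\leq1+(T-1)|S|$.
\end{proof}

The two bounds determine the consensus time of every tree within a constant factor.

\begin{cor}\label{cor:trees}
If $\G$ is a tree with diameter $D$ and maximum degree $\Delta$, then
$$\max\{D,\Delta\}\leq\tau(\G)\leq D+6\Delta+5 .$$
\end{cor}
\begin{proof}
Proposition \ref{prop:lower} with $S=\emptyset$ gives $\tau(\G)\geq D$. Taking for $S$ a node of degree $\Delta$ and for $Y$ its neighbors gives $\tau(\G)\geq\Delta$. The upper bound is Theorem \ref{thm:hk} with $R=\lceil D/2\rceil$.
\end{proof}

Recall that $D$ is the optimal time on a tree when the weights are unrestricted \cite{LG}. On trees of bounded degree, requiring stochastic matrices with positive diagonals thus costs only a bounded number of additional steps.

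\section{General undirected graphs}\label{sec:general}

On a graph with cycles, an algorithm may use all the edges, while Theorem \ref{thm:hk} uses only a spanning tree. We show that a well-chosen tree loses at most a logarithmic factor.

\begin{defn}
Let $\theta(\G)$ be the least integer $t\geq1$ such that
\begin{equation}\label{eq:theta}
|Y|\leq1+(t-1)|S|
\end{equation}
for all $S\subseteq V$ and all $Y\subseteq V\setminus S$ whose nodes are pairwise at distance larger than $t$ in $\G-S$.
\end{defn}

The case $S=\emptyset$ shows that $\theta(\G)$ is at least the diameter. The condition holds for $t=n-1$, so $\theta(\G)\leq n-1$.

\begin{thm}\label{thm:general}
Let $\G$ be a connected undirected graph with $n\geq2$ nodes, and let $\theta=\theta(\G)$. Then
$$\theta\leq\tau(\G)\leq34\,\theta\left\lceil\frac{\log n}{\log(\theta+1)}\right\rceil .$$
\end{thm}

The ratio of the two bounds is at most $34\lceil\log_2n\rceil$. It is at most $34\lceil1/\varepsilon\rceil$ when $\theta\geq n^\varepsilon$ with $\varepsilon>0$, and in particular when the diameter is at least $n^\varepsilon$.

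To prove the theorem, we need a spanning tree whose height and degree are both small. Such trees were studied by Ravi \cite{Ravi} in connection with broadcasting. The next lemma follows the packing and matching approach of \cite{EK}, with \eqref{eq:theta} taking the place of the assumption that a fast broadcast exists.

\begin{lem}\label{lem:round}
Let $t=\theta(\G)$ and let $U\subseteq V$ be nonempty. There are a set $U^+\subseteq V$ with $|U^+|\leq\max\{1,|U|/(t+1)\}$ and a subgraph of maximum degree at most $2t+2$ in which every node of $U$ is within distance $3t$ of $U^+$.
\end{lem}
\begin{proof}
The diameter of $\G$ is at most $t$. If $|U|\leq t$, we let $U^+$ consist of one node, and take the paths from it to $U$ in a breadth-first tree. Suppose from now on that $|U|>t$.

Call \emph{bundle} a rooted tree in $\G$ of height at most $t$, with at most $t+1$ children per node, that contains at least $t+1$ nodes of $U$. If a ball of radius $t$ in a subgraph contains $t+1$ nodes of $U$, then the paths to these nodes in a breadth-first tree from its center form a bundle in that subgraph. In particular, bundles exist. Take a maximal family of node-disjoint bundles. Let $S$ be the set of their nodes and $U^+$ the set of their roots, so that $|U^+|\leq|U|/(t+1)$. By maximality, every ball of radius $t$ in $\G-S$ contains at most $t$ nodes of $U$.

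Let $Y$ be a maximal subset of $U\setminus S$ whose nodes are pairwise at distance larger than $t$ in $\G-S$. For $y\in Y$, let $\Gamma(y)$ be the set of nodes of $S$ reached from $y$ by a path of length at most $t$ with no other node in $S$. It is nonempty, by the bound on the diameter.

Let $Y_0\subseteq Y$ be nonempty, and let $S_0=\bigcup_{y\in Y_0}\Gamma(y)$. A path of length at most $t$ between two nodes of $Y_0$ must meet $S$, and it first does so in $S_0$. The nodes of $Y_0$ are thus pairwise at distance larger than $t$ in $\G-S_0$, and \eqref{eq:theta} gives
$$|Y_0|\leq1+(t-1)|S_0|\leq t|S_0| .$$
By Hall's marriage theorem, applied with $t$ copies of each node of $S$, we can assign to each $y\in Y$ a node of $\Gamma(y)$ so that no node is used more than $t$ times.

Join each $y\in Y$ to its assigned node by a path as above. Join each other node of $U\setminus S$ to $Y$ by a path of length at most $t$ in $\G-S$, which exists by the maximality of $Y$. In the union of these paths and of the bundles, every node of $U$ is within distance $3t$ of $U^+$.

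A node of $S$ has degree at most $t+2$ in its bundle, and ends at most $t$ of the paths. The paths through a node $z\notin S$ start at distinct nodes of $U$ within distance $t$ of $z$ in $\G-S$. There are thus at most $t$ of them, and $z$ has degree at most $2t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The lower bound is Proposition \ref{prop:lower}. For the upper bound, let $m=\lceil\log n/\log(\theta+1)\rceil$. Apply Lemma \ref{lem:round} $m$ times, starting from $U=V$ and replacing $U$ by $U^+$ each time. The last set is a single node $r$. The union of the $m$ subgraphs has maximum degree at most $(2\theta+2)m$, and in it every node of $V$ is within distance $3\theta m$ of $r$. Theorem \ref{thm:hk}, applied to a breadth-first tree of this union rooted at $r$, gives
$$\tau(\G)\leq6\theta m+6(2\theta+2)m+4\leq34\,\theta m ,$$
as claimed.
\end{proof}

A spanning tree achieving this bound can be found in polynomial time without computing $\theta$. The construction uses only greedy choices, breadth-first searches and matchings. One can run it for $t=1,\dots,n-1$, discard the values for which it fails, and keep the best tree.

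As an example, consider a path on $n-1$ nodes together with a hub adjacent to all of them. This graph has a spanning tree of height one, and another of maximum degree two. Yet its consensus time $T$ is of order $\sqrt n$. Indeed, Proposition \ref{prop:lower}, with the hub as $S$ and every $(T+1)$-th node of the path in $Y$, gives $T(T+1)\geq n-1$. Conversely, cut the path into at most $\lceil\sqrt n\rceil$ segments of at most $\lceil\sqrt n\rceil$ nodes, and join the hub to one end of each. Theorem \ref{thm:hk} then gives $T\leq8\lceil\sqrt n\rceil+4$.

\section{Conclusions and open questions}\label{sec:ccl}

On a connected undirected graph with $n\geq2$ nodes, exact averaging by stochastic matrices with positive diagonals takes at most $2n-3$ steps, and only the star needs that many. We have also determined the optimal number of steps within a constant factor on every tree, and within a factor $O(\log n)$ on every connected undirected graph. The same bounds hold for any weighted average with positive weights $v_i$, as one sees by taking $d_0$ with entries $v_i/b_i$ in Lemma \ref{lem:scale}.

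We do not know whether $\tau(\G)=O(\theta(\G))$ for all connected undirected graphs. This cannot be proved with a single spanning tree. The complete graph has $\tau=1$, whereas each of its spanning trees has diameter or maximum degree $\Omega(\log n/\log\log n)$, and so needs that many steps by Corollary \ref{cor:trees}.

Our matrices may have very small diagonal entries, and need not be doubly stochastic. The lower bounds remain valid if the diagonal entries must exceed a fixed constant, or if the average must be preserved at every step. Our constructions do not settle the optimal time under either requirement.

\end{document}
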